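# Conditional Policies in Place of Randomization: Lower Bounds and Near-Optimal Surrogate Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

The σ-calculus allows surrogate experiments to be run under conditional policies, which set each treatment as a deterministic function of other variables. We ask how many such experiments can replace one fully randomized experiment, for discrete variables and positive distributions. Suppose that each of $k$ binary treatments affects its own binary response, and that confounding is unrestricted. Then $2^k$ atomic experiments are necessary. We construct fewer than $2(3/2)^k$ conditional experiments that suffice, and prove that $(3/2)^k$ are necessary. The lower bound holds whenever all responses may be confounded and every treatment has a response as a child. For an arbitrary diagram with a given time order, we define a graphical quantity that bounds the number of experiments from below. A random design exceeding it by a polynomial factor succeeds in almost every model, and in every model when the c-components of the responses are cliques. Finally, in the setting with one response per treatment, exponential savings are compatible with almost full statistical efficiency if no response is nearly determined by the other variables.

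## 1 Introduction

Randomization supports causal inference because it exposes every kind of unit to every treatment. With several treatments, this becomes demanding. A randomized experiment on $k$ binary treatments is a mixture of $2^k$ atomic regimes, or *arms*, one for each combination.

An arm need not be atomic. Correa and Bareinboim (2020a) introduced the σ-calculus and the algorithm σ-IDENTIFY, which accept surrogate experiments performed under conditional and stochastic policies. A distinctive feature of their framework is that a policy may read variables that were not parents of its treatment. They take the experiments as given. We ask how far their framework can reduce the number of experiments required.

Consider a manufacturer who cuts $k$ parts from one batch of material. Part $i$ receives a coating or not ($Z_i$), and then passes or fails a test ($W_i$). A coating affects only its own part, but hidden properties of the batch affect all the tests. The goal is the joint distribution of the results under every coating policy. A conditional arm could use the first test result to choose the second coating. That result looks like a poor substitute for a coin, since it is confounded with the outcome of the treatment it assigns. We show that such arms nevertheless save an exponential factor. For $k=10$, they reduce the number of arms from 1,024 to 93. For $k=20$, they reduce it from 1,048,576 to 5,394.

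Identification from given experiments has been studied extensively. Complete algorithms exist for atomic interventions (Lee et al., 2019; Kivva et al., 2022) and for soft ones (Correa and Bareinboim, 2020b). They recover each c-factor from a single experiment, through formulas that presuppose positivity. In our example, this means observing all $4^k$ configurations, which takes $2^k$ arms of either kind. Hwang et al. (2024) weaken the positivity that such formulas need. Kivva et al. (2026) show that linear equations can identify effects beyond *do*-calculus when datasets record different variables.

Work on choosing experiments includes minimum intervention covers (Kandasamy et al., 2019) and minimum-cost designs (Akbari et al., 2022). Closest to our question, Acharya et al. (2018) give nearly matching worst-case bounds on the number of atomic interventions needed to learn a causal Bayesian network. Their lower bound persists when each intervention is chosen using earlier samples. Our savings come from adapting *within* a unit, as in dynamic treatment regimes (Robins, 1986). To our knowledge, the optimal number of arms of this kind has not been studied. We prove the following:

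1. **An explicit design.** When each treatment affects only its own response and confounding is unrestricted, we construct a design within a factor of two of the optimum, for all finite domains (Thm. 1, Cor. 1).
2. **A lower bound.** When all responses may be confounded and each treatment has a response as a child, at least $(3/2)^k$ arms are needed. The arms may use different treatment orders (Thm. 2).
3. **A graphical characterization.** For every diagram and time order, we determine, up to a polynomial factor, the number of arms needed for identification near the uniform model. The same designs work in almost every model, and in all positive models if the c-components of the responses are cliques (Thm. 3).
4. **Statistical efficiency.** In the example above, fix a model in which each test result has conditional probability at least $p$ given the other variables. Then $O(k(2-p)^k/\varepsilon^2)$ arms retain a $1-\varepsilon$ fraction of the Fisher information of the randomized experiment (Thm. 4).

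## 2 Preliminaries

We use structural causal models (Pearl, 2000) with an acyclic diagram $\mathcal G$ over $\mathbf V=\{V_1,\dots,V_n\}$, listed in a topological order. Latent variables are independent, and the children of any latent variable are pairwise joined by bidirected edges. A mechanism may ignore some of its arguments. The variable $V_i$ takes values in the integers modulo $s_i\ge2$. The product of these domains is $\Omega$, and its elements are *cells*. Throughout, all models are *positive*: $P(\mathbf v)>0$ for every cell.

The variables are divided into $k$ *treatments* $\mathbf Z$, which can be manipulated, and a nonempty set of *responses* $\mathbf W$, which cannot. Let $D_t$ and $R_t$ be the products of the domain sizes of the treatments and of the responses, respectively, among $V_1,\dots,V_t$. Put $D=D_n$ and $R=R_n$.

The sets $Pa(\mathbf C)$ and $An(\mathbf C)$ include $\mathbf C$, and are taken after removing the edges into $\mathbf Z$. A *sink* of $\mathbf C$ is a member with no child in $\mathbf C$. The words *connected* and *clique* refer to bidirected edges. The *c-components* of $\mathbf C$ are its maximal connected subsets. For $\mathbf C\subseteq\mathbf W$, the *c-factor* is

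$$Q[\mathbf C](\mathbf v)=\sum_{\mathbf u}P(\mathbf u)\prod_{V_i\in\mathbf C}P(v_i\mid pa_i,u_i).$$

It is positive and has the following properties (Tian and Pearl, 2002).

- **(F1)** $Q[\mathbf C]$ depends only on $Pa(\mathbf C)$.
- **(F2)** If $V_i$ is a sink of $\mathbf C$, then $\sum_{v_i}Q[\mathbf C]=Q[\mathbf C\setminus\{V_i\}]$.
- **(F3)** If $\mathbf C'$ is a union of c-components of $\mathbf C$, then $Q[\mathbf C]=Q[\mathbf C']\,Q[\mathbf C\setminus\mathbf C']$. Each factor is a product of ratios of marginals of $Q[\mathbf C]$.

Write $Q=Q[\mathbf W]$, so that $Q(\mathbf v)=P(\mathbf w\mid do(\mathbf z))$. This is exactly what a randomized experiment on $\mathbf Z$ reveals. It determines the effect of every atomic, conditional or stochastic policy on $\mathbf Z$. It also supplies everything that the experiment can contribute as a surrogate for other interventions. In the *uniform model*, every mechanism returns an independent uniform value, so $Q=1/R$.

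**Definition 1 (Arms and Designs).** An *arm* $g$ sets every treatment to a deterministic function of other observed variables, leaving the intervened diagram acyclic. It is *atomic* if these functions are constant, and *ordered* if each reads only variables that precede its treatment. A *design* is a list of arms.

Let $\Omega_g$ be the set of cells satisfying the equations of $g$. By acyclicity, it contains exactly one cell for each $\mathbf w$. The arm produces the distribution

$$P(\mathbf v;g)=\mathbb 1[\mathbf v\in\Omega_g]\,Q(\mathbf v).\tag{1}$$

**Definition 2 (Sufficiency).** A design is *sufficient at* a model $M$ if every model on $\mathcal G$ that agrees with $M$ on all its arms has the same $Q$. It is *sufficient* if it is sufficient at every model.

All proofs appear in the Appendix.

## 3 Moving Beyond Factorial Designs

The *parallel diagram* has treatments $Z_1,\dots,Z_k$, responses $W_1,\dots,W_k$, the directed edges $Z_i\to W_i$, and a bidirected edge between every two variables. Let $Z_i$ have $d_i$ values and $W_i$ have $r_i$ values.

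**Example 1 (Three Arms for Four Combinations).** Take $k=2$ with binary variables, and run

$$do(Z_1=0,Z_2=0),\qquad do(Z_1=0,Z_2=1),\qquad do(Z_1=1,Z_2=W_1).$$

The unobserved cells are those with $z_1=1$ and $w_1=1-z_2$. Since $Z_1$ does not affect $W_2$,

$$P(W_1=1-z_2,w_2\mid do(1,z_2))=P(w_2\mid do(0,z_2))-P(W_1=z_2,w_2\mid do(1,z_2)).$$

The first term on the right comes from an atomic arm, and the second from the conditional arm. No independence between $W_1$ and $W_2$ was used.

This saving can be compounded. For a binary pair $(Z_i,W_i)$, any three of the four cells determine the fourth. Suppose we have three groups of units, each informative enough to determine the distribution of the earlier responses under all earlier treatments. Give two groups $Z_i=0$ and one group $Z_i=1$. The value of $W_i$ splits them into six pieces. These can be reassembled into two groups of three pieces, each informative enough for the next stage. The number of groups therefore falls by a factor of $3/2$ per stage, instead of $2$.

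**Theorem 1 (Explicit Design).** *For the parallel diagram, define*

$$m_k=1,\qquad m_{i-1}=m_i+(d_i-1)\left\lceil\frac{(r_i-1)m_i}{r_i}\right\rceil.$$

*There is a sufficient design with $m_0$ arms, all following the order $Z_1,W_1,\dots,Z_k,W_k$, and*

$$m_0\le 2\prod_{i=1}^k\gamma_i-1,\qquad\text{where }\gamma_i=\frac{1+d_i(r_i-1)}{r_i}.$$

For binary variables the recursion is $m_{i-1}=\lceil 3m_i/2\rceil$, which gives the numbers in the introduction. The design then visits less than a $2(3/4)^k$ fraction of the cells.

## 4 A Lower Bound for Conditional Experiments

To show that a design is too small, we look for a perturbation of the uniform model that vanishes on every visited cell. For $a\in\Omega$, define the character

$$\chi_a(\mathbf v)=\exp\Big(2\pi\sqrt{-1}\sum_i a_iv_i/s_i\Big),$$

and let $\operatorname{supp}(a)=\{V_i:a_i\ne0\}$.

**Definition 3 (Admissible Frequencies).** For a response $V_j$, let $\Lambda_j$ be the set of $a\in\Omega$ for which there is a connected set $\mathbf C\subseteq\mathbf W$, with last member $V_j$, such that

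$$\{\text{sinks of }\mathbf C\}\subseteq\operatorname{supp}(a)\subseteq Pa(\mathbf C).$$

Let $L_j$ be the complex span of $\{\chi_a:a\in\Lambda_j\}$.

The last member of such a support is $V_j$, so the sets $\Lambda_j$ are disjoint. Each is closed under negation, so $L_j$ is closed under taking real and imaginary parts.

These supports are the *parameterizing sets* of Evans (2018), who used them to describe latent variable models locally and to compute their dimension. The next lemma follows his approach. It gives the exactly linear family that we need.

**Lemma 1.** *For every real $f\in L_j$ and all sufficiently small $\varepsilon>0$, there is a model on $\mathcal G$ with $Q=(1+\varepsilon f)/R$.*

Let $\mathbf B$ be a random set containing each response $V_i$ independently with probability $1-1/s_i$, and define

$$\rho=\mathbb E\prod_{V_i\in\mathbf Z\cap An(\mathbf B)}s_i.$$

Thus $\rho$ is the expected number of treatment combinations relevant to a random set of responses.

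**Theorem 2 (Lower Bound).** *Suppose that $\mathbf W$ is a clique.*

*(a) Every sufficient design has at least $\rho$ arms. The arms need not be ordered.*

*(b) If every treatment has a child in $\mathbf W$, then*

$$\rho\ge\prod_{V_i\in\mathbf Z}\frac{s_i+1}{2}\ge(3/2)^k,$$

*and a sufficient design of atomic arms contains all $D$ of them.*

*(c) If all of $\mathbf V$ is a clique, these lower bounds on the number of arms also hold when arms may leave treatments to their natural mechanisms. The observational distribution then counts as one arm.*

In the parallel diagram, $\rho=\prod_i\gamma_i$. The underlying parameter count in this case is the familiar one for no-signalling distributions (Pironio, 2005). Theorem 1 shows that conditional policies attain it within a factor of two.

**Corollary 1.** *In the parallel diagram, the least size $T^*$ of a sufficient design satisfies $\rho\le T^*<2\rho$. For binary variables,*

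$$(3/2)^k\le T^*<2(3/2)^k,$$

*whereas atomic designs need $2^k$ arms. The same bounds hold if we add an unconfounded binary outcome $Y$ with parents $W_1,\dots,W_k$, and ask only for the effects $P(y\mid do(\mathbf z))$ for all $\mathbf z$.*

**Remark 1.** A stochastic policy that uses $b$ random bits per unit is a mixture of at most $2^b$ arms. Conversely, a known mixture of arms reveals $Q$ on all their cells. In the binary parallel diagram, a single surrogate experiment that identifies $Q$ therefore needs $k\log_2(3/2)\approx0.585k$ bits per unit, and two more bits suffice.

## 5 Designing Conditional Experiments Systematically

We now allow any diagram and treat $V_1,\dots,V_n$ as a time order that all arms must follow. Timing matters because a response can help to assign only later treatments.

**Definition 4 (Load).** Let $F_t$ be the largest number of elements of a single set $\Lambda_j$ that agree on all coordinates after $t$. The *load* of the ordered diagram is

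$$\kappa=\max_{0\le t\le n}F_t/R_t.$$

The ratio compares $F_t$ unknowns, which differ only up to time $t$, with the $R_t$ histories that one arm has produced by then. We show that these bottlenecks are essentially the only obstruction.

A *random arm* chooses an independent uniform value for each treatment $V_t$ at each history $(v_1,\dots,v_{t-1})$. The choices are made once, so the resulting arm is deterministic. Write $\mathbf v\succeq h$ if the cell $\mathbf v$ extends the history $h$, and put $\|f\|^2=\sum_{\mathbf v}|f(\mathbf v)|^2$.

**Lemma 2.** *Let $L$ be a linear space of functions on $\Omega$. Suppose that, for every treatment $V_t$, history $h$ of length $t$, and $f\in L$,*

$$D_t\sum_{\mathbf v\succeq h}|f(\mathbf v)|^2\le\lambda_t\|f\|^2.\tag{2}$$

*Put $\lambda=1+\sum_{V_t\in\mathbf Z}\lambda_t$ and let $0<\varepsilon\le1$. For $T$ independent random arms, with probability at least $1-(\dim L)e^{-T\varepsilon^2/(2\lambda)}$, every nonzero $f\in L$ satisfies*

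$$\frac DT\sum_g\sum_{\mathbf v\in\Omega_g}|f(\mathbf v)|^2>(1-\varepsilon)\|f\|^2.$$

The cells of an arm are strongly dependent. We control this with a matrix version of the second-moment argument for rounding on trees (Garg et al., 2000), followed by the method of Ahlswede and Winter (2002).

The constraints on $Q$ are nonlinear in general. However, they become linear in the distribution of the first $j$ variables once that of the first $j-1$ is known. Below, *almost every model* means all parameter values outside a Lebesgue null set, for each fixed choice of latent variables with finite domains. The competing models in Definition 2 remain unrestricted.

**Lemma 3.** *Consider a design of ordered arms. Suppose that, for every response $V_j$, no nonzero element of $L_j$ vanishes on all visited cells. Then the design is sufficient at every model whose $Q$ is close enough to $1/R$, and at almost every model. If every c-component of $\mathbf W$ is a clique, the design is sufficient.*

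**Theorem 3 (Graphical Characterization).** *Fix any diagram and time order.*

*(a) No design of fewer than $\kappa$ ordered arms is sufficient, even at the uniform model.*

*(b) Let $0<\eta<1$ and $T\ge2(1+k\kappa)\ln(|\Omega|/\eta)$. With probability at least $1-\eta$, a design of $T$ random arms satisfies all the conclusions of Lemma 3.*

For bounded domains and fixed $\eta$, the two bounds differ by a factor of $O(kn)$.

### Examples of the Load

Without bidirected edges, the only set $\mathbf C$ in Definition 3 is $\{V_j\}$. For binary variables, $\log_2\kappa$ is then the maximum, over responses $V_j$ and times $t<j$, of

$$\#\{\text{treatments up to }t\text{ that are parents of }V_j\}-\#\{\text{responses up to }t\text{ that are not parents of }V_j\}.$$

An unconfounded response can thus replace a whole random bit. A confounded response in the parallel diagram replaces $\log_2(4/3)$ bits.

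At the other extreme, the load has the following form.

**Proposition 1.** *If $\mathbf W$ is a clique, then*

$$\kappa=\max_t\ \mathbb E\prod_{i\le t,\ V_i\in\mathbf Z\cap An(\mathbf B\cup\mathbf W_{>t})}s_i,$$

*where $\mathbf W_{>t}$ is the set of responses after time $t$.*

**Example 2 (Carry-over Effects).** Add the edges $Z_i\to W_{i+1}$ to the binary parallel diagram, with the order $Z_1,W_1,\dots,Z_k,W_k$. At any time, at most two past treatments have a future child, so $\kappa\le4\rho$. The expectation defining $\rho$ has transfer matrix $\frac12\left(\begin{smallmatrix}1&2\\2&2\end{smallmatrix}\right)$, whose largest eigenvalue is $\beta=(3+\sqrt{17})/4\approx1.781$. By Theorems 2 and 3, the least size of a sufficient design is between $\Omega(\beta^k)$ and $O(k^2\beta^k)$. Atomic designs still need $2^k$ arms.

### Statistical Efficiency

Recovering unvisited cells by subtraction might be expected to amplify sampling error. Exponential savings remain possible even if we insist on nearly the precision of the randomized experiment.

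Allocate units equally among $T$ arms. The Fisher information per unit, along a perturbation $\delta$ of $Q$ within the model, is

$$I_{\rm design}(\delta)=\frac1T\sum_g\sum_{\mathbf v\in\Omega_g}\frac{\delta(\mathbf v)^2}{Q(\mathbf v)}.$$

Under uniform randomization it is $I_{\rm full}(\delta)=D^{-1}\sum_{\mathbf v}\delta(\mathbf v)^2/Q(\mathbf v)$.

**Theorem 4 (Efficiency).** *Fix a model on the binary parallel diagram such that $P(w_i\mid\mathbf w_{-i},do(\mathbf z))\ge p>0$ for all $i,\mathbf w,\mathbf z$. Let $\varepsilon,\eta\in(0,1)$ and*

$$T\ge8\varepsilon^{-2}(2-p)^k\ln(3^k/\eta).$$

*With probability at least $1-\eta$, a design of $T$ random arms satisfies $I_{\rm design}(\delta)\ge(1-\varepsilon)I_{\rm full}(\delta)$ for all $\delta$ simultaneously.*

At $p=1/2$, the base $2-p$ matches the lower bound for identification alone.

## 6 Conclusions

We have bounded how much conditional surrogate experiments can save over atomic ones. With one binary response per binary treatment and unrestricted confounding, the number of arms falls from $2^k$ to $\Theta((3/2)^k)$. No diagram with fully confounded responses and $k$ relevant treatments permits a smaller base. For general diagrams with a time order, the load gives a lower bound that random designs nearly attain.

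Three questions remain open. When some c-component is not a clique, we do not know whether the exceptional models in Theorem 3 can be removed at polynomial cost. We have no characterization for general diagrams when each arm may choose its own order. We also do not know whether the base in Theorem 4 is optimal for $p<1/2$.

# Appendix

## A Proofs for Section 3

**Proof of Theorem 1.** Let $N_i$ be the space of functions $f(z_i,w_i)$ for which $\sum_{w_i}f(z_i,w_i)$ does not depend on $z_i$. Each kernel $P(w_i\mid z_i,u_i)$ belongs to $N_i$, so $Q\in N_1\otimes\dots\otimes N_k$.

Call a set of histories $(z_1,w_1,\dots,z_i,w_i)$ *determining* if no nonzero element of $N_1\otimes\dots\otimes N_i$ vanishes on it. By Eq. (1), it is enough to visit a determining set at stage $k$.

For any value $w^*$ of $W_i$, consider

$$E(w^*)=\{(0,w):\text{all }w\}\cup\{(z,w):z\ne0,\ w\ne w^*\}.$$

An element of $N_i$ that vanishes on $E(w^*)$ has common row sum zero, and hence vanishes everywhere.

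Now suppose that $H_c$ is determining at stage $i-1$ for each $c\in E(w^*)$. These sets may differ. Then $\bigcup_c H_c\times\{c\}$ is determining at stage $i$. Indeed, if $f$ vanishes on this union, then $f(\cdot,c)=0$ for each $c\in E(w^*)$. For every history $h$, the function $f(h,\cdot)\in N_i$ thus vanishes on $E(w^*)$, and is zero.

We define the $m_0$ arms stage by stage. A *record* is a pair consisting of an arm and a history that it reaches. We maintain $m_i$ disjoint groups of stage-$i$ records, with the histories in each group forming a determining set. At stage $0$, each arm with the empty history forms a group.

For stage $i$, put

$$q=\lceil(r_i-1)m_i/r_i\rceil=m_i-\lfloor m_i/r_i\rfloor.$$

There are $m_{i-1}=m_i+(d_i-1)q$ old groups. Assign $Z_i=0$ to the records in $m_i$ of them. For each $z\ne0$, assign $Z_i=z$ to the records in $q$ others. Records outside the groups receive $0$. Since the groups are disjoint, this defines a function of the history for every arm.

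Extending the records of an old group by a value of $W_i$ gives a *piece*, labelled by the pair $(z,w)$. There are $m_i$ pieces with each label $(0,w)$, and $q$ with each other label.

For $\ell=1,\dots,m_i$, form a new group from one unused piece for each label in $E(\ell\bmod r_i)$. A label $(0,w)$ is requested $m_i$ times. Any other label is requested at most $m_i-\lfloor m_i/r_i\rfloor=q$ times. There are therefore enough pieces, and each new group is determining by the observation above. At stage $k$ one group remains, which proves sufficiency.

Finally, $q\le(r_i-1)(m_i+1)/r_i$ gives $m_{i-1}+1\le\gamma_i(m_i+1)$. Multiplying these inequalities gives the bound on $m_0$. ∎

## B Proofs for Section 4

**Proof of Lemma 1.** Write $f=\sum_{a\in\Lambda_j}\operatorname{Re}(c_a\chi_a)$. For each $a$, choose a set $\mathbf C_a$ as in Definition 3.

We first write $a=\sum_{V_i\in\mathbf C_a}b^{a,i}$, where $b^{a,i}$ is supported on $Pa(\{V_i\})$ and has nonzero $i$-th coordinate. Set that coordinate to $a_i$ if $V_i$ is a sink of $\mathbf C_a$, and to $1$ otherwise. Every $V_l\in Pa(\mathbf C_a)$ other than a sink has a child in $\mathbf C_a$. Choose one such child $V_i$, and set $b^{a,i}_l$ so that the $l$-th coordinates sum to $a_l$. All remaining entries are zero.

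Choose an oriented spanning tree of bidirected edges in each $\mathbf C_a$. On each edge of each tree, place an independent latent variable that is uniform on the cube roots of unity. Let $\xi_{a,i}$ be the product of the variables on the edges of tree $a$ leaving $V_i$ and the conjugates of those entering $V_i$. Then $\prod_{V_i\in\mathbf C_a}\xi_{a,i}=1$.

Give the treatments independent uniform mechanisms. For each response, set

$$P(v_i\mid pa_i,u_i)=\frac1{s_i}\Big(1+\sum_{a:\,V_i\in\mathbf C_a}\operatorname{Re}\big(\beta_{a,i}\,\xi_{a,i}\,\chi_{b^{a,i}}(\mathbf v)\big)\Big).$$

Here $\beta_{a,i}=\tau=1/(2|\Lambda_j|)$ for $i\ne j$, and $\beta_{a,j}=\varepsilon c_a(2/\tau)^{|\mathbf C_a|-1}$. These kernels sum to one because $b^{a,i}_i\ne0$. They are positive for small $\varepsilon$.

Expand their product using $\operatorname{Re}x=(x+\bar x)/2$. In each term, a response selects either the constant $1$, or one frequency $a$ together with a sign. For a given $a$, assign sign $0$ to the responses that do not select it. The latent variable on an edge of tree $a$ then appears with exponent equal to the difference of the signs at its ends. This exponent lies in $\{-2,\dots,2\}$, so the term has expectation zero unless the two signs agree.

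In a surviving term, each frequency is consequently selected by none of $\mathbf C_a$, or by all of it with a common sign. Every $\mathbf C_a$ contains $V_j$, which selects at most one frequency. Hence at most one frequency appears, and

$$RQ=1+\sum_a2^{1-|\mathbf C_a|}\operatorname{Re}\Big(\chi_a\prod_{V_i\in\mathbf C_a}\beta_{a,i}\Big)=1+\varepsilon f.\qquad∎$$

**Proof of Theorem 2.** Put $\Lambda=\{0\}\cup\bigcup_j\Lambda_j$. Since $\mathbf W$ is a clique,

$$\Lambda=\{a:\operatorname{supp}(a)\cap\mathbf Z\subseteq An(\operatorname{supp}(a)\cap\mathbf W)\}.\tag{3}$$

For the inclusion from left to right, every member of $Pa(\mathbf C)$ is an ancestor of a sink of $\mathbf C$. For the converse, take $\mathbf C=\mathbf W\cap An(\operatorname{supp}(a)\cap\mathbf W)$. Counting the treatment coordinates for each choice of the response coordinates gives $|\Lambda|=R\rho$.

*(a)* The real functions in $\bigoplus_jL_j$ form a space of dimension $|\Lambda|-1$. Given such an $f$, apply Lemma 1 to each of its components. Mix the resulting models with equal weights, using a latent variable shared by $\mathbf W$. This yields a model with $Q=(1+\varepsilon f)/R$ for some $\varepsilon>0$.

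Eq. (1) is a probability distribution in this model, so $f$ sums to zero over each $\Omega_g$. Vanishing on $\Omega_g$ therefore imposes at most $R-1$ independent conditions. If a design has $T$ arms and $T(R-1)<|\Lambda|-1$, some nonzero $f$ vanishes on all visited cells. Its model agrees with the uniform model on every arm but has a different $Q$. Sufficiency thus requires

$$T\ge\frac{R\rho-1}{R-1}\ge\rho.$$

*(b)* Each event $\{V_i\in An(\mathbf B)\}$, for $V_i\in\mathbf Z$, is increasing in $\mathbf B$ and has probability at least $1/2$. For nonnegative increasing functions of independent variables, the expectation of the product is at least the product of the expectations (Harris, 1960). This gives the bound on $\rho$.

Suppose an atomic design omits $\mathbf z^*$. Take

$$f(\mathbf v)=\mathbb 1[\mathbf z=\mathbf z^*]\prod_{V_i\in\mathbf W}\big(\mathbb 1[v_i=0]-1/s_i\big).$$

Every frequency of $f$ has all responses in its support, so it lies in $\Lambda\setminus\{0\}$ by Eq. (3). The function is nonzero and vanishes on all visited cells. As in (a), the design is not sufficient.

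*(c)* Complete each arm by setting its unmanipulated treatments to $0$. If the design is smaller than the relevant bound, there are two models that agree on the completed arms and have different $Q$.

Modify both models using a latent fair coin shared by $\mathbf V$. On heads, every mechanism is independent and uniform. On tails, the natural mechanism of each treatment returns $0$, and the responses keep their mechanisms. The new models are positive and still have different $Q$. Under an original arm they agree on heads. On tails they produce the distributions of the completed arm, which also agree. ∎

**Proof of Corollary 1.** The first claims follow from Theorems 1 and 2, since $\rho=\prod_i\gamma_i$.

Now add $Y$. No arm can read it, because it is a descendant of every treatment. Any arm reveals $P(y\mid\mathbf w)$ for all $\mathbf w$, and

$$P(y\mid do(\mathbf z))=\sum_{\mathbf w}P(y\mid\mathbf w)\,Q(\mathbf z,\mathbf w).$$

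This gives the upper bound. For the lower bounds, take two models that agree on the design and whose functions $Q$ differ at $(\mathbf z^*,\mathbf w^*)$. In both, set $P(Y=1\mid\mathbf w)=(1+\mathbb 1[\mathbf w=\mathbf w^*])/3$. They still agree on the design, and they differ on $P(y\mid do(\mathbf z^*))$. ∎

## C Proofs for Section 5

**Proof of Lemma 2.** For a history $h$, let $A_h$ be the positive semidefinite operator on $L$ with quadratic form $\sum_{\mathbf v\succeq h}|f(\mathbf v)|^2$. It is the sum of the operators of the one-step extensions of $h$. The operators of all histories of a given length sum to $I$. Condition (2) says that $D_tA_h\preceq\lambda_tI$.

For one random arm $g$, define

$$K_t=D_t\sum_{h\text{ of length }t\text{ reached by }g}A_h.$$

Then $K_0=I$, and $K_t=K_{t-1}$ when $V_t$ is a response. When $V_t$ is a treatment,

$$K_t-K_{t-1}=\sum_{h\text{ of length }t-1\text{ reached by }g}\big(D_tA_{(h,g_t(h))}-D_{t-1}A_h\big).$$

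Given the choices for earlier treatments, these summands are independent and have mean zero. In particular, $K_t$ is a martingale. A fixed history of length $t$ is reached with probability $1/D_t$. Bounding the variance of each summand by its uncentered second moment gives

$$\mathbb E(K_t-K_{t-1})^2\preceq\sum_{h\text{ of length }t}D_tA_h^2\preceq\lambda_tI.$$

Hence $K=K_n$ satisfies $K\succeq0$, $\mathbb EK=I$ and $\mathbb EK^2\preceq\lambda I$.

For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. Therefore $\mathbb Ee^{-\theta K}\preceq e^{-\theta+\theta^2\lambda/2}I$ for $\theta>0$. Let $S$ be a sum of $T$ independent copies of $K$. Applying the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ to one copy at a time yields

$$\mathbb E\operatorname{tr}e^{-\theta S}\le(\dim L)\,e^{T(-\theta+\theta^2\lambda/2)}.$$

By Markov's inequality, the least eigenvalue of $S$ is at most $(1-\varepsilon)T$ with probability at most $(\dim L)e^{T(-\theta\varepsilon+\theta^2\lambda/2)}$. Take $\theta=\varepsilon/\lambda$. ∎

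**Proof of Lemma 3.** Fix a model $M$ and a response $V_j$. A *reduction* is a strictly decreasing sequence $\mathbf W_{\le j}=\mathbf C_0\supset\dots\supset\mathbf C_m$, with $m\ge0$. Each step either deletes a sink other than $V_j$, or passes to the c-component containing $V_j$.

Given a function $f$ on $\Omega$, put $f_0=f$ and follow the reduction:

$$f_{l+1}=\begin{cases}\sum_{v_i}f_l&\text{if the step deletes the sink }V_i,\\[2pt] f_l\,/\,Q[\mathbf C_l\setminus\mathbf C_{l+1}]&\text{if it passes to a c-component.}\end{cases}$$

Let $L_j(M)$ be the linear space of real $f$ such that $\sum_{v_j}f=0$ and, for every reduction, $f_m$ depends only on $Pa(\mathbf C_m)$.

*Step 1: a criterion for sufficiency at $M$.* By (F2), (F3) and induction along a reduction, each $Q[\mathbf C_l\setminus\{V_j\}]$ and each divisor above is a fixed rational function of $Q[\mathbf W_{<j}]$. For the second kind of step, this uses that $\mathbf C_{l+1}\setminus\{V_j\}$ and $\mathbf C_l\setminus\mathbf C_{l+1}$ are unions of c-components of $\mathbf C_l\setminus\{V_j\}$.

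Let $M'$ agree with $M$ on the design and on $Q[\mathbf W_{<j}]$. Put $f=Q[\mathbf W_{\le j}]-Q'[\mathbf W_{\le j}]$. The divisors are the same in both models, so $f_l=Q[\mathbf C_l]-Q'[\mathbf C_l]$. By (F1) and (F2), $f\in L_j(M)$.

Under an ordered arm, the probability of a reached history of length $j$ is $Q[\mathbf W_{\le j}]$. Thus $f$ vanishes on all visited cells. By induction over the responses, the design is sufficient at $M$ provided that

$$\text{for every response }V_j,\text{ no nonzero element of }L_j(M)\text{ vanishes on all visited cells.}\tag{4}$$

*Step 2: the uniform model.* Here all divisors are constants. Let $f\in L_j(M)$ have a nonzero Fourier coefficient at $a$. Since $\sum_{v_j}f=0$, we have $a_j\ne0$.

Build a maximal reduction in which a sink is deleted only if it lies outside $\operatorname{supp}(a)$. Each step multiplies the coefficient at $a$ by a nonzero constant. The final set $\mathbf C_m$ is connected, and all its sinks lie in $\operatorname{supp}(a)$. Since $f_m$ depends only on $Pa(\mathbf C_m)$, we also have $\operatorname{supp}(a)\subseteq Pa(\mathbf C_m)$. Hence $a\in\Lambda_j$. This shows $L_j(M)\subseteq L_j$, so the hypothesis gives (4).

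*Step 3: nearby and generic models.* For each $j$, condition (4) says that a finite homogeneous linear system has full column rank. Its coefficients are rational functions of $Q$, with denominators that are nonzero in positive models. By Step 2, some maximal minor is nonzero at $Q=1/R$. It remains nonzero nearby.

For fixed finite latent domains, $Q$ is polynomial in the model parameters. The minor is then a rational function of the parameters that is nonzero when all kernels are uniform. It therefore vanishes only on a null set.

*Step 4: cliques.* Suppose every c-component of $\mathbf W$ is a clique, and let $M$ be arbitrary. Let $\mathbf C$ be the c-component of $V_j$ in $\mathbf W_{\le j}$. For $f\in L_j(M)$, put $\tilde f=f/Q[\mathbf W_{\le j}\setminus\mathbf C]$. The divisor does not depend on $v_j$, so $\sum_{v_j}\tilde f=0$.

Every nonempty subset of $\mathbf C$ is connected. A reduction that has reached $\mathbf C$ therefore involves no further divisions, and the argument of Step 2 gives $\tilde f\in L_j$. Since $f$ and $\tilde f$ have the same zeros, (4) holds. ∎

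**Proof of Theorem 3.** *(a)* Choose $t$ with $F_t/R_t=\kappa$, and $F_t$ frequencies in one $\Lambda_j$ that agree after time $t$. Every function in their span has the form

$$q(v_1,\dots,v_t)\,\chi(v_{t+1},\dots,v_n),$$

for one fixed character $\chi$. An ordered arm reaches exactly $R_t$ histories of length $t$. If $T<\kappa$, then $TR_t<F_t$, so some nonzero function in the span vanishes on all visited cells. Its real or imaginary part is a nonzero real element of $L_j$ with the same property. Lemma 1 gives a model that agrees with the uniform model on the design and has a different $Q$.

*(b)* Let $f=\sum_{a\in\Lambda_j}c_a\chi_a$, and let $h$ have length $t$. Group the frequencies by their coordinates after $t$. Orthogonality in those coordinates and the Cauchy–Schwarz inequality give

$$\sum_{\mathbf v\succeq h}|f(\mathbf v)|^2=\frac{|\Omega|}{D_tR_t}\sum_b\Big|\sum_{a:\,a_{>t}=b}c_a\chi_{a_{\le t}}(h)\Big|^2\le\frac{F_t}{D_tR_t}\|f\|^2.$$

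Thus (2) holds for $L_j$ with $\lambda_t=\kappa$. Apply Lemma 2 with $\varepsilon=1$ to each $L_j$. Since $\sum_j\dim L_j\le|\Omega|$, the hypothesis of Lemma 3 fails with probability at most $|\Omega|e^{-T/(2(1+k\kappa))}\le\eta$. ∎

**Proof of Proposition 1.** Write $\rho_t$ for the expectation in the statement, and let $V_j$ be the last response. By Eq. (3), at most $R_t\rho_t$ elements of $\Lambda$ agree on all coordinates after $t$. Hence $F_t/R_t\le\rho_t$.

For $t<j$, this count is attained by setting the later response coordinates to $1$ and the later treatment coordinates to $0$. All the resulting frequencies lie in $\Lambda_j$, so $F_t/R_t=\rho_t$. For $t\ge j$ we have $\rho_t=\rho\le\rho_{j-1}$. The two maxima therefore agree. ∎

**Proof of Theorem 4.** Use the order $Z_1,W_1,\dots,Z_k,W_k$. Both $Q$ and all perturbations $\delta$ lie in the space $N=N_1\otimes\dots\otimes N_k$ of Appendix A, which has dimension $3^k$. We apply Lemma 2 to $L=\{\delta/\sqrt Q:\delta\in N\}$.

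Fix a pair $(Z_l,W_l)$, a value $(z,w)$ of it, and values of all other variables, which we suppress. Put $\alpha=p/2$ and define

$$c(z,w)=1-\alpha,\qquad c(z,1-w)=-\alpha,\qquad c(1-z,0)=c(1-z,1)=\alpha.$$

The two row sums of any $\delta\in N$ are equal, so $\sum c\,\delta=\delta(z,w)$. The common row sum $\mu$ of $Q$ is at most $Q(z,w)/p$. Hence

$$\sum c^2Q=(1-2\alpha)Q(z,w)+2\alpha^2\mu\le(1-p/2)\,Q(z,w).$$

Let $h$ be a history of the first $i$ pairs, and let $y$ denote the remaining coordinates. Let $C(h')$ be the product of the coefficients for the $i$ pairs of $h$. Applying the two relations to one pair at a time gives

$$\delta(h,y)=\sum_{h'}C(h')\,\delta(h',y),\qquad\sum_{h'}C(h')^2Q(h',y)\le(1-p/2)^iQ(h,y).$$

By the Cauchy–Schwarz inequality,

$$\frac{\delta(h,y)^2}{Q(h,y)}\le(1-p/2)^i\sum_{h'}\frac{\delta(h',y)^2}{Q(h',y)}.$$

Sum over $y$. Fixing the value of $Z_{i+1}$ as well can only decrease the sum on the left. At the time of $Z_{i+1}$ we have $D_t=2^{i+1}$, so (2) holds with $\lambda_t=2(2-p)^i$. Since $p\le1/2$,

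$$\lambda=1+2\sum_{i=0}^{k-1}(2-p)^i\le4(2-p)^k.$$

Lemma 2 now gives the claimed inequality with probability at least $1-\eta$. ∎
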